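# Exact Minimax Policies for Best Arm Identification with Sampling Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner pays $c$ per sample and must recommend one of $K$ arms. Its risk is the expected simple regret plus the expected cost. Harding and Kandasamy bounded the minimax risk within a factor of order $\log K$, and an exact solution was known only for two arms. We give one for every $K$. For Gaussian arms with arbitrary unknown gaps and a known optimal mean, the minimax risk is $\kappa_K(\sigma^2c)^{1/3}$, up to the cost of one rounding pull per arm. The constant comes from one scalar equation; for example, $\kappa_3=(3/4+\log 2)^{1/3}$. An explicit policy attains it. We also solve the problem when the means are only known to lie in $[0,B]$, for all $B$ below an explicit threshold. For many sub-Gaussian arms with no side information, we determine the minimax risk to within 4%. Along the way, we show that the minimax simple regret with a fixed budget $T\gg K\gg1$ is $(1+o(1))\sigma\sqrt{K/(eT)}$, so every fixed budget is strictly worse than adaptive stopping.

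## 1 Introduction

Best arm identification (BAI) is usually posed with a prescribed budget or error probability. Harding and Kandasamy [9] proposed putting a price on each sample instead, and minimizing the sum of the sampling cost and a performance penalty. This makes the design of the whole experiment a single decision problem, and it is natural to ask for its solution. Which arm should be pulled, when should sampling end, and how often should the learner accept being wrong?

For two arms, the minimax answer is a sequential probability ratio test with a particular threshold [1, 14]. For more arms, the learner must also choose where to sample, and the adversary chooses a whole vector of gaps. We show that this game has an explicit saddle point in several natural settings.

**Example 1 (Matching a reference).** A firm has three candidate replacements for a component of known quality $\mu^\star$. One matches the original, and the others fall short by unknown amounts. A test has standard Gaussian noise and costs $10^{-4}$. Our results show that every testing procedure has worst-case risk above $0.0524$, and they give a procedure whose risk is always below $0.0528$.

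### 1.1 Model

A bandit model $\nu$ has $K\ge2$ arms with means $\mu_1,\dots,\mu_K$. A policy $\pi$, which may randomize, pulls arms sequentially, stops after $\tau$ pulls, and recommends an arm $\hat I$. The two risks of [9] are

$$
\mathcal R_{\rm MI}(\pi,\nu)=\mathbb P\big(\mu_{\hat I}\ne\max_i\mu_i\big)+c\,\mathbb E\tau,\qquad
\mathcal R_{\rm SR}(\pi,\nu)=\mathbb E\big[\max_i\mu_i-\mu_{\hat I}\big]+c\,\mathbb E\tau .
$$

Let $\mathcal M$ be the class of all models with $\sigma$-sub-Gaussian arms, meaning $\mathbb Ee^{t(X-\mu_i)}\le e^{\sigma^2t^2/2}$ for all real $t$. The learner knows $\sigma$ and $c$. We use four subclasses, all with Gaussian arms of variance $\sigma^2$:

- $\mathcal G^{\rm top}$: the largest mean is a known number $\mu^\star$, and the others are arbitrary.
- $\mathcal G^{\rm box}_B$: all means lie in $[0,B]$. This is the Gaussian part of the class studied in [9].
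- $\mathcal G^{\rm sparse}$: one mean is an arbitrary nonnegative number, and the others are $0$.
- $\mathcal G^{\rm sep}_\Delta$: one mean is at least $\Delta$, and the others are at most $0$.

Write $n=K-1$. Our results are expressed through three functions of $\eta>0$:

$$
\begin{aligned}
W(\eta)&=2\eta+n(1-e^{-\eta})+\frac{e^\eta-1}{n},\qquad V(\eta)=\frac{\eta+n(1-e^{-\eta})}{W(\eta)},\\
\Psi(\eta)&=4n\eta+n^2(1-e^{-\eta})-(2n-3)(e^\eta-1)-2\eta e^\eta .
\end{aligned}
$$

The function $W$ increases from $0$ to $\infty$, and $0<V<1$. The function $\Psi$ has a unique positive root $\eta^\star$ (Lemma 4). Define

$$
\Delta^\star=\big(2\sigma^2c\,W(\eta^\star)\big)^{1/3},\qquad \kappa_K=\big(2W(\eta^\star)\big)^{1/3}\,V(\eta^\star).
$$

### 1.2 Summary of our contributions and results

**Exact minimax risk.** Our main result (Theorems 2 and 3) is that for all $K$, $\sigma$ and $c$,

$$
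\kappa_K(\sigma^2c)^{1/3}\ \le\ \inf_\pi\sup_{\nu\in\mathcal G^{\rm top}}\mathcal R_{\rm SR}(\pi,\nu)\ \le\ \kappa_K(\sigma^2c)^{1/3}+Kc. \tag{1}
$$

The same holds on $\mathcal G^{\rm sparse}$. We obtain an equally precise answer on $\mathcal G^{\rm box}_B$ for every $B\le\Delta^\star$.

The term $Kc$ comes from rounding to whole pulls, and a similar term appears in the upper bounds of [9]. Dividing a pull into pieces of duration $\delta$ replaces $(\sigma^2,c)$ by $(\sigma^2/\delta,c\delta)$. The leading term is unchanged, while the rounding term becomes $Kc\delta$. The two sides of (1) therefore coincide in the limit of continuous observation. This is what we mean by *exact*.

*Proof ideas.* The risk of our policy is, up to rounding, a ratio of two sums over arms. The adversary's maximization therefore splits into one-dimensional problems. The equation $\Psi=0$ makes the model with all gaps equal to $\Delta^\star$ a stationary point. Counting the zeros of an exponential polynomial shows that this point is a global maximum. A potential function shows that no policy does better on that model, averaged over the position of the best arm.

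**No side information.** On the full class $\mathcal M$ with many arms, the minimax risk lies between $1-o(1)$ and $1.04$ times $(2Kc\sigma^2)^{1/3}$ (Theorem 4). Knowing $\mu^\star$ is thus worth at most 4% in this regime. We also find the sharp minimax simple regret under a fixed budget, and the sharp number of pulls needed to reach a prescribed simple regret. The latter problem is described as unstudied in [9].

### 1.3 Related work

**Sequential selection with costs.** The Bayesian problem goes back to Arrow, Blackwell and Girshick [3], and Chick and Frazier [7] develop approximations for many arms. Somerville [17] studied minimax sample sizes for one-stage selection. Maurice [14] treated sequential sampling from two populations. Adusumilli [1] solved the two-arm minimax problem with adaptive allocation in continuous time. We know of no earlier exact minimax solution with adaptive sampling, unknown gaps and $K\ge3$.

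**Optimal scanning.** Suppose exactly one arm is shifted from a known baseline by a *known* amount. Posner and Rumsey [16] and Zigangirov [21] proposed always observing the most likely arm, and computed the expected duration of this rule. Ernst, Rogers and Zhou [8] showed that it can be suboptimal for nonuniform priors. Two recent preprints [22, 23] return to its optimality.

Our policy is a version of this classical rule, written with Page's CUSUM statistic [15] and scheduled in the manner of Weitzman's search rule [19]. We claim no novelty for the rule or for its optimality at a known gap, although we prove the form we need (Lemma 5). Our contribution is that one tuning of it is minimax against all gap vectors at once.

**BAI.** The order $\sigma\sqrt{K/T}$ of the minimax simple regret is classical [4, 5, 12]. Hassidim, Kupfer and Singer [10] obtained sharp constants for PAC identification with many arms and small error probability. We borrow their idea of a first elimination stage that leaves so few arms that the remaining work is negligible. The instance-wise fixed-confidence complexity was recently determined up to universal constants [2, 20]. Knowledge of $\mu^\star$ has been studied for cumulative regret [6].

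**Paper organization.** Section 2 discusses two arms, Section 3 gives the policy and the theorems, and Section 4 evaluates the constants. All proofs are in the appendices.

## 2 Two-Arm Setting

For $K=2$, the equation $\Psi(\eta)=0$ reads $2\eta+\sinh\eta=\eta e^\eta$, so $\eta^\star\approx1.178$.

**Corollary 1 (of Theorems 2 and 3).** *For $K=2$, (1) holds with $\kappa_2\approx0.776$, and the least favorable gap is $\Delta^\star\approx2.196(\sigma^2c)^{1/3}$.*

This agrees with the known two-arm solution [1], which does not need $\mu^\star$.

**An oracular policy.** Suppose the two means are known, but their order is not. The log-likelihood ratio of the two orders has the same dynamics whichever arm is pulled. The oracle therefore only chooses a threshold $\eta$ for this ratio. If the gap is $\Delta$ and a mistake costs $\ell$, the best threshold under continuous observation solves $W(\eta)=\ell\Delta^2/(2\sigma^2c)$.

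**Removing the oracle.** Under simple regret, $\ell=\Delta$. Small gaps make mistakes cheap, and large gaps are easy to detect, so the oracle's risk peaks at an intermediate gap $\Delta^\star$. The minimax policy acts as though the gap were $\Delta^\star$. This works because its risk is no larger at any other gap. For $K$ arms we must prove the same for every *vector* of gaps, including those with many nearly optimal arms.

## 3 K-arm Setting

Our policy has two parameters, a reference level $m$ and a height $h>0$.

For each arm it maintains a path $X_i$. At an integer time $t$, $X_i(t)$ is the sum of the first $t$ rewards of arm $i$, minus $mt$. Between integers, the policy interpolates with independent Brownian bridges of variance parameter $\sigma^2$. This needs no knowledge of $\mu_i$. For Gaussian arms it makes the $X_i$ independent Brownian motions with drifts $\mu_i-m$. Let

$$
\zeta_i=\inf\Big\{t:\ X_i(t)-\min_{t'\le t}X_i(t')=h\Big\}.
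$$

After $N_i$ pulls, arm $i$ has *depth* $-\min_{t\le N_i\wedge\zeta_i}X_i(t)$, and it is *ready* if $\zeta_i\le N_i$.

> **Algorithm 1.** $\mathrm{Race}(m,h)$
>
> 1. Select an arm of smallest depth, breaking ties arbitrarily.
> 2. If it is ready, stop and recommend it.
> 3. Otherwise pull it once, extend its path, and return to step 1.

### 3.1 Probability of misidentification

We begin with the simpler risk, for which the worst case follows from monotonicity.

**Theorem 1.** *Fix $\Delta>0$ and let $\eta$ solve $W(\eta)=\Delta^2/(2\sigma^2c)$. Every policy satisfies*

$$\sup_{\nu\in\mathcal G^{\rm sep}_\Delta}\mathcal R_{\rm MI}(\pi,\nu)\ge V(\eta).$$

*The policy $\mathrm{Race}(\Delta/2,\sigma^2\eta/\Delta)$ has risk at most $V(\eta)+Kc$ on all of $\mathcal G^{\rm sep}_\Delta$.*

### 3.2 Simple regret

For $\Delta>0$, let $\eta_\Delta$ solve $W(\eta_\Delta)=\Delta^3/(2\sigma^2c)$, and put

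$$
R(\Delta)=\Delta V(\eta_\Delta),\qquad h_\Delta=\sigma^2\eta_\Delta/\Delta .
$$

Then $\eta_{\Delta^\star}=\eta^\star$ and $R(\Delta^\star)=\kappa_K(\sigma^2c)^{1/3}$.

**Lower bound.**

**Theorem 2.** *Fix $a\in\mathbb R$ and $\Delta>0$. Consider the $K$ Gaussian models in which one arm has mean $a+\Delta$ and the others have mean $a$. Every policy has $\mathcal R_{\rm SR}\ge R(\Delta)$ on at least one of them.*

**A policy for $\mathcal R_{\rm SR}$.**

**Theorem 3.** *For every $K\ge2$ and $\sigma,c>0$:*

*(a) $\mathrm{Race}(\mu^\star-\Delta^\star/2,\,h_{\Delta^\star})$ has $\mathcal R_{\rm SR}\le R(\Delta^\star)+Kc$ on all of $\mathcal G^{\rm top}$.*

*(b) If $0<B\le\Delta^\star$, then $\mathrm{Race}(B/2,\,h_B)$ has $\mathcal R_{\rm SR}\le R(B)+Kc$ on all of $\mathcal G^{\rm box}_B$.*

*(c) $\mathrm{Race}(\Delta^\star/2,\,h_{\Delta^\star})$ has $\mathcal R_{\rm SR}\le R(\Delta^\star)+Kc$ on all of $\mathcal G^{\rm sparse}$.*

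*In each case, Theorem 2 gives the same bound from below without the term $Kc$.*

The theorem also identifies the right confidence level. When all gaps equal $\Delta^\star$, the policy in (a) is correct with probability $e^{\eta^\star}/(e^{\eta^\star}+n)$, whatever $c$ and $\sigma$ are. For $K=3$, substitution gives $\eta^\star=\log4$. This probability is then exactly $2/3$, and $\kappa_3=(3/4+\log2)^{1/3}$. As $K\to\infty$, the probability tends to $1/3$.

The constant is the same for general sub-Gaussian rewards.

**Proposition 1.** *Fix $K$ and $\sigma$. As $c\to0$, the minimax value of $\mathcal R_{\rm SR}$ over $\{\nu\in\mathcal M:\max_i\mu_i=\mu^\star\}$ is $(\kappa_K+o(1))(\sigma^2c)^{1/3}$.*

### 3.3 Many arms without side information

With many arms, a small random subset supplies a reference level at negligible cost.

**Theorem 4.** *(a) As $K\to\infty$ and $T/K\to\infty$,*

$$
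\inf_{\pi:\,\tau\le T}\ \sup_{\nu\in\mathcal M}\ \mathbb E\big[\max_i\mu_i-\mu_{\hat I}\big]=(1+o(1))\,\sigma\sqrt{\frac{K}{eT}} .
$$

*The same holds under the weaker constraint $\sup_{\nu\in\mathcal M}\mathbb E\tau\le T$.*

*(b) Let $r=(2Kc\sigma^2)^{1/3}$. As $K\to\infty$ and $Kc/\sigma\to0$,*

$$
(1-o(1))\,r\ \le\ \inf_\pi\sup_{\nu\in\mathcal M}\mathcal R_{\rm SR}(\pi,\nu)\ \le\ (1.039+o(1))\,r .
$$

*Among policies with deterministic $\tau$, the minimax risk is $(\tfrac32e^{-1/3}+o(1))\,r$, where $\tfrac32e^{-1/3}>1.074$.*

By (a), guaranteeing simple regret $\varepsilon$ takes $(1+o(1))K\sigma^2/(e\varepsilon^2)$ expected pulls in the worst case, as $K$ and $\sigma/\varepsilon$ grow. By (b), the advantage of adaptive stopping, which motivates [9], holds even in the worst case and against the best possible budget.

## 4 Numerical Values

The table evaluates the formulas above. Gaps and risks are in units of $(\sigma^2c)^{1/3}$.

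| $K$ | 2 | 3 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| Threshold $\eta^\star$ | 1.178 | 1.386 | 1.681 | 2.137 | 4.029 |
| Least favorable gap $\Delta^\star$ | 2.196 | 2.260 | 2.489 | 2.966 | 5.960 |
| Probability of success at that gap | 0.765 | 0.667 | 0.573 | 0.485 | 0.362 |
| Minimax risk $\kappa_K$ | 0.776 | 1.130 | 1.594 | 2.291 | 5.702 |
| Minimax lower bound of [9] | 0.269 | 0.339 | 0.427 | 0.559 | 1.243 |

## 5 Conclusion

BAI with sampling costs has an explicit minimax solution for any number of arms when the optimal mean is known, or when the means lie in a short known interval. Without side information, the same value is accurate to within 4% for many arms.

**Future directions.** We have not determined the exact value on $\mathcal G^{\rm box}_B$ when $K\ge3$ and $B>\Delta^\star$, where the adversary can also hide the location of the means. The limiting constant in Theorem 4(b) also remains open.

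## A Results from Prior Works

Define the real-analytic functions

$$
\varphi(s)=\frac{s}{1-e^{-s}},\qquad \gamma(s)=\frac{\varphi(s)-1}{s},\qquad\text{with }\varphi(0)=1,\ \gamma(0)=\tfrac12 .
$$

We have $1/\varphi(s)=\int_0^1e^{-sx}dx$, and $\gamma(s)$ is the mean of the density proportional to $e^{sx}$ on $[0,1]$. Hence $\varphi$ and $\gamma$ are positive and increasing. Their ratio $\gamma(s)/\varphi(s)=\int_0^1(1-x)e^{-sx}dx$ is decreasing.

**Lemma 1 ([13, 18]).** *Let $X$ be a Brownian motion from $0$ with drift $v$ and variance parameter $\sigma^2$. Let $\zeta$ be the first time it is $h$ above its running minimum, and put $s=2vh/\sigma^2$. Then $-\min_{t\le\zeta}X(t)$ is exponential with rate $\varphi(s)/h$, and $\mathbb E\zeta=(2h^2/\sigma^2)\,\gamma(s)/\varphi(s)$.*

**Lemma 2 ([11, Lemma 1]).** *Let $\nu,\nu'$ have mutually absolutely continuous arms, and let $\tau$ be almost surely finite. For any event $\mathcal E$ determined at time $\tau$,*

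$$\sum_i\mathbb E_\nu[N_i]\,\mathrm{KL}(\nu_i\|\nu_i')\ge\mathrm{kl}\big(\mathbb P_\nu(\mathcal E),\mathbb P_{\nu'}(\mathcal E)\big),$$

*where $N_i$ counts the pulls of arm $i$ and $\mathrm{kl}$ is the binary relative entropy.*

**Lemma 3 ([12, Theorem 9.1]).** *On $k$ arms that are $\sigma$-sub-Gaussian, the MOSS algorithm with horizon $t$ first pulls each arm once. Its expected cumulative regret is at most $39\sigma\sqrt{kt}$ plus the sum of the gaps.*

## B Proof of Lower Bounds

Let $d(x,y)=x\log(x/y)-x+y$. For $p\in[1/K,1)$, put $q=(1-p)/n$ and

$$S(p)=d(p,q)+n\,d(q,p).$$

Given $\eta$, we abbreviate

$$u=e^\eta,\qquad p_\eta=\frac{u}{u+n},\qquad A=\eta u-u+1,\qquad C=u-1-\eta .$$

**Lemma 4 (Identities).** *We have*

$$
S(p_\eta)=\frac{A+nC}{u+n},\qquad S'(p_\eta)=W,\qquad 1-p_\eta+\frac{S(p_\eta)}{W}=V,\qquad \Psi=nW-2A-2nC .
$$

*The function $\Psi$ has a unique positive root $\eta^\star$ and is positive on $(0,\eta^\star)$. As $K\to\infty$, $p_{\eta^\star}\to1/3$ and $\kappa_K\sim(2K)^{1/3}$.*

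*Proof.* The first and last identities follow by substitution. The derivatives of $d(p,q)$ and $n\,d(q,p)$ in $p$, at $p_\eta$, are $\eta+(u-1)/n$ and $\eta+n(1-1/u)$. Their sum is $W$. The third identity follows from $nW+A+nC=(u+n)\big(\eta+n(1-1/u)\big)$.

Next, $\Psi(0)=0$, $\Psi'(0)=K^2$, and $\Psi''=-n^2/u-(2n+1+2\eta)u<0$. Since $\Psi\to-\infty$, the claim about the root follows.

Finally, $\Psi(\log(xn))/n^2\to1-2x$ for each fixed $x>0$, so $e^{\eta^\star}/n\to1/2$. Hence $p_{\eta^\star}\to1/3$, $W(\eta^\star)\sim n$ and $V(\eta^\star)\to1$. ∎

**Lemma 5 (Pulls needed at a known gap).** *Let $\mathbb P_i$ be the Gaussian model in which arm $i$ has mean $a+\Delta$ and the others have mean $a$. Suppose that $\mathbb E_i\tau<\infty$ for all $i$ and that $p=K^{-1}\sum_i\mathbb P_i(\hat I=i)\ge1/K$. Then $p<1$ and*

$$\frac1K\sum_i\mathbb E_i\tau\ge\frac{2\sigma^2}{\Delta^2}S(p).$$

*Proof.* For $x,y>0$, define

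$$\psi(x,y)=\tfrac1n\,d(x\vee y,\,x\wedge y)+d(x\wedge y,\,x\vee y).$$

This function is nonnegative, symmetric and homogeneous of degree one. Both branches vanish to first order at $x=y$, and

$$
x^2\,\partial_x^2\psi(x,y)=\frac{x\vee y}{n}+x\wedge y\ \le\ \frac xn+y .
$$

Thus $\psi(\cdot,1)$ is convex, so $\psi$ is jointly convex by homogeneity. The inequality shows that $x\mapsto\psi(x,y)-(x\log x)/n+y\log x$ is concave.

Let $\mathbb P_0$ be the model with all means equal to $a$. Let $L_i(t)$ be the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ after $t$ pulls. Under $\mathbb P_0$, pulling arm $i$ leaves the other ratios unchanged and multiplies $L_i$ by an independent factor $Y$, where

$$\mathbb E_0Y=1,\qquad \mathbb E_0[Y\log Y]=-\mathbb E_0\log Y=\iota:=\Delta^2/(2\sigma^2).$$

Jensen's inequality for the concave function above gives

$$\mathbb E_0\psi(xY,y)-\psi(x,y)\le\iota\,(x/n+y).$$

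Set $U=\sum_{i<j}\psi(L_i,L_j)$, so that $U(0)=0$. Summing over the $n$ pairs that contain the pulled arm, the conditional expected increment of $U$ is at most $\iota\sum_jL_j$. Therefore

$$
\mathbb E_0U(\tau\wedge t)\le\iota\sum_{k=0}^{t-1}\sum_j\mathbb E_0\big[L_j(k)\mathbf 1\{\tau>k\}\big]=\iota\sum_j\mathbb E_j[\tau\wedge t]. \tag{2}
$$

Let $J=\hat I$ if $\tau\le t$ and $J=1$ otherwise, and put $p^{(t)}=K^{-1}\sum_i\mathbb P_i(J=i)$. At time $\tau\wedge t$ we have $\mathbb E_0L_J=Kp^{(t)}$ and $\mathbb E_0\sum_{j\ne J}L_j=K(1-p^{(t)})$. Keeping only the pairs that contain $J$, convexity and homogeneity give

$$\mathbb E_0U(\tau\wedge t)\ge Kn\,\psi\big(p^{(t)},(1-p^{(t)})/n\big).$$

As $t\to\infty$, $p^{(t)}\to p$. The right side tends to $KS(p)$ if $p<1$, and to infinity if $p=1$. Combining this with (2) proves the lemma. ∎

**Proof of Theorem 2 and of the lower bound in Theorem 1.** A mistake costs $\ell=\Delta$ in Theorem 2. In Theorem 1 it costs $\ell=1$, and we take $a=0$. In both cases the relevant $\eta$ satisfies $2\sigma^2c/\Delta^2=\ell/W(\eta)$.

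We may assume the risk is finite under each $\mathbb P_i$. If $p\ge1/K$, Lemma 5 shows that the average risk is at least

$$\ell\,\big(1-p+S(p)/W(\eta)\big).$$

By Lemma 4, this function of $p$ is convex, with minimum $\ell V(\eta)$ at $p_\eta$. If $p<1/K$, the average risk exceeds $\ell(1-1/K)$, which is the value of the same function at $1/K$. ∎

**Proof of the lower bounds in Theorem 4.** For (a), take the models of Lemma 5 with $\Delta=\sigma\sqrt{K/T}$. Apply Lemma 2 to $\mathbb P_0$, $\mathbb P_i$ and the event $\{\hat I=i\}$. Averaging over $i$ and using the convexity of $\mathrm{kl}$,

$$\frac12=\frac{\iota T}{K}\ge\mathrm{kl}(1/K,p)\ge\Big(1-\frac1K\Big)\log\frac1{1-p}-\mathsf H(1/K),$$

where $\mathsf H$ is the binary entropy. The average simple regret $\Delta(1-p)$ is therefore at least $(1-o(1))\sigma\sqrt{K/(eT)}$, uniformly in $T$.

For (b), Theorem 2 and Lemma 4 give the bound $R(\Delta^\star)\sim r$. For deterministic $\tau$, use the bound just proved together with

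$$\min_{T>0}\Big\{\sigma\sqrt{K/(eT)}+cT\Big\}=\tfrac32e^{-1/3}r. \tag{3}$$

This completes the proof. ∎

## C Upper Bounds for Race

**Lemma 6 (Recommendation and duration).** *For Gaussian arms, put $s_i=2(\mu_i-m)h/\sigma^2$. Then $\mathrm{Race}(m,h)$ satisfies*

$$
\mathbb P(\hat I=i)=\frac{\varphi(s_i)}{\sum_j\varphi(s_j)},\qquad \mathbb E\tau\le\frac{2h^2}{\sigma^2}\,\frac{\sum_j\gamma(s_j)}{\sum_j\varphi(s_j)}+K .
$$

*Proof.* Generate the paths in advance. Arm $i$ is pulled at most $\lceil\zeta_i\rceil$ times, so the policy stops. By Lemma 1, the final depths $Z_i=-\min_{t\le\zeta_i}X_i(t)$ are independent exponentials with rates $\varphi(s_i)/h$. A current depth never exceeds the final depth, and equals it when the arm is ready. So the policy recommends $\arg\min_iZ_i$, which gives the first formula.

Let $H_i(z)=\inf\{t:X_i(t)<-z\}$ and $Z_{-i}=\min_{j\ne i}Z_j$. Whenever arm $i$ is pulled, it is not ready and its depth is at most $Z_{-i}$. It is therefore pulled at most $1+\big(\zeta_i\wedge H_i(Z_{-i})\big)$ times.

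For fixed $z$, the event $\{H_i(z)<\zeta_i\}$ equals $\{Z_i>z\}$. At time $H_i(z)$ the path is at its running minimum, so the strong Markov property gives

$$\mathbb E\zeta_i=\mathbb E[\zeta_i\wedge H_i(z)]+\mathbb P(Z_i>z)\,\mathbb E\zeta_i .$$

Since $Z_{-i}$ is independent of $X_i$, we get $\mathbb E[\zeta_i\wedge H_i(Z_{-i})]=\mathbb P(\hat I=i)\,\mathbb E\zeta_i$. Sum over $i$ and apply Lemma 1. ∎

In Theorems 1 and 3, the policy is tuned to a gap $\Delta$ and a penalty $\ell\in\{1,\Delta\}$, with $h=\sigma^2\eta/\Delta$ and $W=W(\eta)=\ell\Delta^2/(2\sigma^2c)$. Then $s_i=2\eta(\mu_i-m)/\Delta$. Label the arms so that arm 1 is best, and let $\ell_i$ be the penalty for recommending arm $i$. By Lemma 6, the risk is at most $\bar R+Kc$, where

$$
\bar R=\frac{\sum_i\big[\ell_i\varphi(s_i)+(\ell\eta^2/W)\,\gamma(s_i)\big]}{\sum_i\varphi(s_i)}. \tag{4}
$$

Direct calculation gives

$$
\begin{aligned}
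\varphi(\eta)&=\frac{\eta u}{u-1}, &\gamma(\eta)&=\frac{A}{\eta(u-1)}, &\varphi'(\eta)&=\frac{uC}{(u-1)^2},\\
\varphi(-\eta)&=\frac{\eta}{u-1}, &\gamma(-\eta)&=\frac{C}{\eta(u-1)}, &\varphi'(-\eta)&=\frac{A}{(u-1)^2}.
\end{aligned}\tag{5}
$$

At the *design point* $s=(\eta,-\eta,\dots,-\eta)$, formula (5) and Lemma 4 yield

$$\bar R=\ell\big(1-p_\eta+S(p_\eta)/W\big)=\ell V. \tag{6}$$

**Proof of the upper bound in Theorem 1.** Here $s_1\ge\eta$, and $s_i\le-\eta$ for $i\ge2$. The inequality $\bar R\le V$ is equivalent to

$$
\sum_{i\ge2}\Big[(1-V)\varphi(s_i)+\frac{\eta^2}{W}\gamma(s_i)\Big]+\varphi(s_1)\Big[\frac{\eta^2}{W}\frac{\gamma(s_1)}{\varphi(s_1)}-V\Big]\le0 .
$$

By (6), equality holds at the design point. The terms with $i\ge2$ are positive and increasing in $s_i$. The last bracket is therefore negative at $s_1=\eta$. It decreases in $s_1$ while $\varphi$ increases, so the last term decreases on $[\eta,\infty)$. ∎

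We turn to simple regret, where $\ell=\Delta$ and $\ell_i=\Delta(s_1-s_i)/(2\eta)$. Put $\alpha=2\eta V$ and $\beta=2\eta^3/W$. By (4), the inequality $\bar R\le\Delta V$ is equivalent to

$$
\Phi(s_1,\dots,s_K):=\sum_i\big[(s_1-s_i-\alpha)\varphi(s_i)+\beta\gamma(s_i)\big]\le0 .
$$

By (6), $\Phi$ vanishes at the design point. The next two lemmas control deviations from it. Both use the identity $s\gamma'(s)=\varphi'(s)-\gamma(s)$.

**Lemma 7 (Moving a suboptimal arm).** *Let $G(s)=(\eta-s-\alpha)\varphi(s)+\beta\gamma(s)$. If $\eta\le\eta^\star$, then $G(s)\le G(-\eta)$ for all $s\ge-\eta$. If $\eta=\eta^\star$, this holds for all real $s$.*

*Proof.* We have $2\eta-\alpha=(2\eta/W)\big(\eta+(u-1)/n\big)>0$. Hence $M:=G(-\eta)>0$. By (5) and Lemma 4,

$$
G'(-\eta)=-\varphi(-\eta)+\frac{2\eta}{W}\Big[\frac{u-1}{n}\varphi'(-\eta)+\eta\gamma(-\eta)\Big]=-\frac{\eta\,\Psi(\eta)}{nW(u-1)} .
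$$

We now count real zeros with multiplicity. There is a cubic polynomial $P$ such that

$$F(s):=s(1-e^{-s})\big(G(s)-M\big)=P(s)+(\beta+Ms)e^{-s}.$$

The fourth derivative of $F$ is $(\beta-4M+Ms)e^{-s}$, which has one zero. By Rolle's theorem, $F$ has at most five zeros. The factor $s(1-e^{-s})$ accounts for two, so $G-M$ has at most three.

Moreover, $G(s)\to0$ as $s\to-\infty$, and $G(s)\to-\infty$ as $s\to\infty$. So $G-M$ is negative at both ends, and its number of zeros is even. It therefore has exactly two zeros, one of which is $-\eta$.

If $\eta=\eta^\star$, then $-\eta$ is a double zero, and $G\le M$ everywhere. If $\eta<\eta^\star$, then $G'(-\eta)<0$. In that case $-\eta$ is the larger zero, and $G\le M$ to its right. ∎

**Lemma 8 (Moving the best arm).** *Let $Q(s)=\Phi(s,-\eta,\dots,-\eta)$. If $\eta\le\eta^\star$, then $Q\le0$ on $[-\eta,\eta]$. If $\eta=\eta^\star$, then $Q\le0$ on $[-\eta,\infty)$.*

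*Proof.* Up to an additive constant, $Q(s)$ equals $n\varphi(-\eta)s-\alpha\varphi(s)+\beta\gamma(s)$. We know that $Q(\eta)=0$. Since $\alpha=(2\eta/W)\big(\eta+n(u-1)/u\big)$, formula (5) gives

$$
Q'(\eta)=n\varphi(-\eta)-\frac{2\eta}{W}\Big[\frac{n(u-1)}{u}\varphi'(\eta)+\eta\gamma(\eta)\Big]=\frac{\eta\,\Psi(\eta)}{W(u-1)}\ge0 .
$$

Write $\varphi(s)=s/2+\chi(s)$ and $\gamma(s)=\frac12+\frac12\Lambda(s/2)$, where

$$\chi(s)=(s/2)\coth(s/2),\qquad \Lambda(x)=\coth x-1/x .$$

The function $\chi$ is even. It is convex because $(x\coth x)''=2(x\coth x-1)/\sinh^2x\ge0$.

The function $\Lambda$ is odd. It is concave on $[0,\infty)$, because there $\Lambda''\le0$ is equivalent to $\sinh x\,(\cosh x)^{-1/3}\ge x$. The left side of this inequality vanishes at $0$, and its derivative $\frac13(2\cosh^{2/3}x+\cosh^{-4/3}x)$ is at least $1$ by the AM–GM inequality.

Thus $Q=\text{const}+f-\alpha\chi$, where $f$ is odd and concave on $[0,\infty)$. In particular, $Q$ is concave on $[0,\infty)$, so

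$$Q(s)\le Q'(\eta)(s-\eta)\qquad\text{for }s\ge0.$$

This proves both claims for $s\ge0$.

Finally, $f'(\eta)=Q'(\eta)+\alpha\chi'(\eta)\ge0$. By concavity, $f$ is nondecreasing on $[0,\eta]$, and hence nonnegative there. For $s\in[0,\eta]$ we conclude that $Q(-s)=Q(s)-2f(s)\le0$. ∎

**Proof of Theorem 3.** In (a), $\eta=\eta^\star$ and $s_1=\eta$. Lemma 7 gives

$$\Phi=G(\eta)+\sum_{i\ge2}G(s_i)\le G(\eta)+nG(-\eta)=0 .$$

In (b), $\eta=\eta_B\le\eta^\star$ and every $s_i$ lies in $[-\eta,\eta]$. By Lemma 7 and the monotonicity of $\varphi$, the term of $\Phi$ with index $i\ge2$ satisfies

$$G(s_i)-(\eta-s_1)\varphi(s_i)\le G(-\eta)-(\eta-s_1)\varphi(-\eta).$$

Hence $\Phi\le Q(s_1)$, and $Q(s_1)\le0$ by Lemma 8.

In (c), $\eta=\eta^\star$ and $\Phi=Q(s_1)$ with $s_1\ge-\eta$, so Lemma 8 applies directly. ∎

**Proof of Proposition 1.** The lower bound is Theorem 2. For the upper bound, rescale so that $\sigma=1$. Fix $\varepsilon>0$, and put $\rho=c^{1/3}$ and $k=\lceil\varepsilon\rho^{-2}\rceil$.

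First pull each arm $k$ times. This pilot gives sample means $\hat\mu_i$ and sample variances $\hat v_i$, which we clip to $[0,1]$. Define a *virtual pull* of arm $i$ as the average of $k$ fresh rewards plus independent $N(0,(1+\varepsilon-\hat v_i)/k)$ noise.

Let $Y_i$ be the centered sum of $k$ rewards divided by $\sqrt k$, and let $\mathsf W_1$ denote Wasserstein distance. Given the pilot, the total variation distance between a virtual reward and $N(\mu_i,(1+\varepsilon)/k)$ is at most

$$\mathsf W_1\big(Y_i,N(0,\hat v_i)\big)\big/\sqrt{2\pi\varepsilon}.$$

This holds because, after rescaling, both laws are convolved with the same Gaussian of variance at least $\varepsilon$. The expectation of this bound tends to zero uniformly over sub-Gaussian laws. Indeed, any sequence of such laws has a subsequence whose variances converge to some $v$. Along it, the uniform fourth-moment bound gives $Y_i\to N(0,v)$ in $\mathsf W_1$ and $\hat v_i\to v$ in probability.

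Run the policy of Theorem 3(a) on the virtual arms, with variance $(1+\varepsilon)/k$ and cost $kc$, for at most $N$ virtual pulls. If it does not finish, or if its choice has pilot mean below $\max_i\hat\mu_i-L\rho$, recommend the best arm of the pilot instead.

Compare this with an ideal, untruncated run on exactly Gaussian virtual arms. The ideal run has risk at most $\kappa_K((1+\varepsilon)c)^{1/3}+Kkc$, so its expected number of virtual pulls stays bounded as $c\to0$. For fixed $N$, the two runs can be coupled to agree for $N$ virtual pulls outside an event $\mathcal E$ of probability $o(1)$.

Let $\xi=2\max_i|\hat\mu_i-\mu_i|/\rho$. Its second moment is bounded in terms of $K$ and $\varepsilon$. The best arm of the pilot has regret at most $\rho\xi$, and an overruled choice has regret at least $\rho(L-\xi)$. Our regret therefore exceeds that of the ideal run by at most

$$
\rho\,\xi\mathbf 1\{\xi>L/2\}+\rho\,\xi\mathbf 1\{\text{the ideal run exceeds }N\text{ pulls}\}+\rho(L+\xi)\mathbf 1_{\mathcal E}.
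$$

Our cost exceeds the ideal cost by at most $Kkc+Nkc\,\mathbf 1_{\mathcal E}$, and $kc\sim\varepsilon\rho$. Take expectations, apply the Cauchy–Schwarz inequality, and divide by $\rho$. Let $c\to0$, then $L,N\to\infty$, and finally $\varepsilon\to0$. ∎

## D Upper Bounds without Side Information

Rescale the rewards so that $\sigma\sqrt{K/T}=1$ in Theorem 4(a). In Theorem 4(b), rescale rewards and costs so that $r=1$. In both cases $K\to\infty$ and $\sigma\to\infty$.

Call $2K\sigma^2$ pulls a *block*. The budget in (a) is half a block, and in (b) a block costs $1$. Fix a small $\varepsilon>0$. All $o(1)$ terms below are uniform over $\mathcal M$, and every stage uses fresh samples.

**Selection subroutine.** For a set $\mathcal A$ of arms and $\delta\le\sigma$, the routine $\mathrm{Best}(\mathcal A,\delta)$ returns an arm $j\in\mathcal A$ and an estimate $y$. Define its *error* as

$$\big(\max_{i\in\mathcal A}\mu_i-\mu_j\big)+|y-\mu_j|.$$

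The routine runs MOSS for $|\mathcal A|\lceil(156\sigma/\delta)^2\rceil$ rounds. It takes $j$ to be the arm played in a uniformly random round after the first $|\mathcal A|$. It then estimates $\mu_j$ from $\lceil4\sigma^2/\delta^2\rceil$ further pulls.

The first $|\mathcal A|$ rounds account exactly for the sum of the gaps in Lemma 3. The expected error is therefore at most $\delta$. The number of pulls is deterministic and at most $\Gamma\sigma^2|\mathcal A|/\delta^2$, for a universal constant $\Gamma$.

**Pilot.** Choose a uniformly random set $\mathcal A_0$ of $\lceil\sqrt K\rceil$ arms, and let $(j_0,y_0)=\mathrm{Best}(\mathcal A_0,K^{-1/8})$. This uses $o(1)$ blocks. The arm $j_0$ is the first *incumbent*.

**A round of size $b\le1/2$.** Put $L=2\Gamma/\varepsilon^3$ and $\bar N=\lceil L\sigma^2\rceil$. Pull each of the $K$ arms at most $\bar N$ times. Drop an arm as soon as its rewards $X_1,\dots,X_t$ in this round satisfy

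$$\sum_{k\le t}\big(X_k-y_0-\tfrac12\big)\le-b\sigma^2 .$$

Apply $\mathrm{Best}(\cdot,\varepsilon)$ to the survivors together with the incumbent. The returned arm is the new incumbent.

**Lemma 9 (One round).** *Given the pilot, an arm of mean $y_0+x$ is dropped with probability at most $e^{-b(2x-1)_+}$. A round uses at most $b+\varepsilon$ blocks with probability $1-o(1)$, and its expected excess over $b+\varepsilon$ blocks is $o(1)$.*

*Proof.* For $x>1/2$, put $\theta=(2x-1)/\sigma^2$. Then $\exp\big(-\theta\sum_{k\le t}(X_k-y_0-\frac12)\big)$ is a supermartingale. The maximal inequality gives the first claim.

The expected number of arms better than every arm in $\mathcal A_0$ is at most $\sqrt K$. By Markov's inequality, with probability $1-o(1)$ all but $K^{3/4}$ arms have $x\le K^{-1/16}$. Condition on such a pilot.

Consider an arm with $x\le K^{-1/16}$, and let $N$ be its number of pulls before it is dropped or survives. The variables $\xi_k=y_0+\frac12-X_k$ have mean $g=\frac12-x\ge\frac12-o(1)$, and

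$$\sum_{k\le N}\xi_k\le b\sigma^2+g+\max_{k\le\bar N}(\xi_k-g).$$

Wald's identity and the sub-Gaussian bound on the expected maximum give

$$\mathbb EN\le1+\frac{b\sigma^2+\sigma\sqrt{2\log\bar N}}{g}\le(2b+o(1))\sigma^2 .$$

The arm therefore survives with probability at most $(1+o(1))/L$.

Given the pilot, the arms are treated independently, and each uses at most $(L+1)\sigma^2$ pulls. By Hoeffding's inequality, with probability $1-o(1)$ they use at most $b+o(1)$ blocks in total, and at most $2K/L$ arms enter $\mathrm{Best}$. That call then uses at most $\Gamma/(L\varepsilon^2)=\varepsilon/2$ blocks.

The last claim follows because the number of blocks in a round is always bounded in terms of $\varepsilon$. ∎

Below, $x=\max_i\mu_i-y_0$, and we fix one best arm.

**Proof of the upper bound in Theorem 4(a).** First obtain a fallback arm from $\mathrm{Best}([K],\sqrt{\Gamma/(2\varepsilon)})$, using at most $\varepsilon$ blocks. Then run the pilot and one round of size $b=\frac12-3\varepsilon$, and recommend the incumbent. If the budget runs out, recommend the fallback arm.

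By Lemma 9, the budget runs out with probability $o(1)$. This event is independent of the fallback arm, whose expected regret is bounded in terms of $\varepsilon$. It therefore contributes $o(1)$ to the regret.

Otherwise, the regret is at most the sum of the errors of the pilot and the round, plus $x_+$ if the best arm was dropped. The expected regret is thus at most

$$\varepsilon+o(1)+\sup_x\,x_+e^{-b(2x-1)_+}=\varepsilon+o(1)+\frac{e^{b-1}}{2b}.$$

The last term tends to $e^{-1/2}$ as $\varepsilon\to0$. ∎

**Proof of the upper bounds in Theorem 4(b).** For deterministic $\tau$, apply (a) at the minimizer of (3), for which $T/K\to\infty$, and spend any unused pulls.

For the adaptive bound, run the pilot and one round of size $1/5$, obtaining an incumbent with estimate $y_1$. If $y_1\ge y_0+0.8$, stop. Otherwise run a second round of size $1/5$, with the same $y_0$. Recommend the incumbent.

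For the analysis, generate the second round whether or not it is used, and let $J$ indicate that it is used. Let $\mathsf e$ be the sum of the errors of the three calls to $\mathrm{Best}$, so that $\mathbb E\mathsf e\le2\varepsilon+o(1)$. Put $Y=\text{regret}+J/5$. By Lemma 9,

$$\mathcal R_{\rm SR}\le\tfrac15+\mathbb EY+2\varepsilon+o(1).$$

Condition on the pilot. Let $D_1$ and $D_2$ be the events that the best arm is dropped in the first and second rounds. Each has probability at most $w=e^{-(2x-1)_+/5}$, and $D_2$ is independent of the first round. There are three cases:

- Outside $D_1$, the regret is at most $\mathsf e$. If also $x\ge0.81$, then $J=1$ forces $\mathsf e>0.01$, so $Y\le21\mathsf e$.
- On $D_1$ with $J=0$, we have $Y\le x-0.8+\mathsf e$.
- On $D_1$ with $J=1$, we have $Y\le0.2+x_+\mathbf 1_{D_2}+\mathsf e$.

If $x<0.81$, the conditional mean of $Y-21\mathsf e$ is at most

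$$0.2+x_+w^2\le0.2+0.81e^{-0.248}<0.833 .$$

If $x\ge0.81$, it is at most $\max\{(x-0.8)w,\ 0.2w+xw^2\}$. The first entry is at most $2.5e^{-1.12}<0.816$. For the second, use $0.2w\le0.08+w^2/8$ to get

$$0.2w+xw^2\le0.08+\big(x+\tfrac18\big)e^{0.4-0.8x}\le0.08+1.25e^{-1/2}<0.839 .$$

Hence $\mathcal R_{\rm SR}\le1.039+44\varepsilon+o(1)$. Letting $\varepsilon\to0$ completes the proof. ∎
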